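\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\expect}[1]{\left\langle #1 \right\rangle}
\newcommand{\ints}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\lplus}{\stackrel{+}{<}}
\newcommand{\gplus}{\stackrel{+}{>}}
\newcommand{\eqplus}{\stackrel{+}{=}}
\newcommand{\lmul}{\stackrel{\times}{<}}

\begin{document}

\title{A running-maximum second law for computable Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebtekar and Hutter's algorithmic second law compares the G\'acs entropy at two prescribed times $s<t$: except with probability $\delta$, it falls by at most $K(t-s)+\log(1/\delta)+O(1)$ bits, where $K$ is the prefix complexity. We extend it to a law that compares each moment with its entire past, and whose error does not grow with time. Consider a time-homogeneous Markov chain or nonexplosive jump process on a countable space, with computable transition probabilities and a computable positive stationary measure. For every initial distribution, horizon, and rational $\delta$, the entropy is within $K(\delta)+\log(1/\delta)+O(1)$ bits of its running maximum, except during an expected fraction of at most $\delta$ of the time. For $\delta=2^{-j}$, this threshold is optimal up to an additive constant. The law extends to stopping times. At fixed confidence, it bounds the largest fall within $T$ discrete steps by $(1+o(1))\log T$, which is also optimal. Under detailed balance, we remove $K(t-s)$ even at prescribed times, in exchange for a term that depends only on $\delta$.
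\end{abstract}

\maketitle

\section{Introduction}

The second law of thermodynamics is usually pictured as a statement about a curve: plotted against time, the entropy goes up, apart from occasional dips. Rigorous versions often say less. They select two times in advance, and bound the probability that the entropy is much lower at the later one.

Ebtekar and Hutter \cite{eh} proved such a law for individual states, arbitrarily far from equilibrium. They model a coarse-grained system by a Markov process $(X_t)$ on a countable set, with stationary measure $\pi$. Their entropy is G\'acs' \textbf{algorithmic entropy} \cite{gacs94}
\[
S(x):=K(x)+\log\pi(x),
\]
where $K$ is the prefix description complexity. Fix computable dynamics, and times $s<t$ whose difference is rational. Their \textbf{algorithmic second law} says that, with probability greater than $1-\delta$,
\begin{equation}
\label{eq:eh}
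S(X_s)-S(X_t)\lplus K(t-s)+\log\frac1\delta,
\end{equation}
where $\lplus$ hides an additive constant.

Two features prevent \eqref{eq:eh} from describing the whole curve. First, $K(t-s)$ is unbounded: it is about $\log(t-s)$ for most integer durations. Second, each pair of times has its own failure event, so a union bound adds further errors that grow with the horizon.

We overcome both limitations by studying the \textbf{running maximum} and the \textbf{drawdown}
\[
M_t:=\max_{0\le s\le t}S(X_s),\qquad D_t:=M_t-S(X_t).
\]
Suppose the process is time-homogeneous and nonexplosive, and its transition probabilities and $\pi$ are computable. For rational $\delta\in(0,1]$, our main result (Corollary~\ref{cor:main}) gives
\begin{equation}
\label{eq:intro}
S(X_s)-S(X_t)\lplus K(\delta)+\log\frac1\delta\qquad\text{simultaneously for all }s\le t,
\end{equation}
outside a random set of exceptional times $t$. For every $T$, the expected fraction of $[0,T)$ that is exceptional is at most $\delta$. The constant depends on neither $T$ nor the initial distribution. Thus, the entropy curve stays at a bounded mean distance from the non-decreasing curve $M_t$. We do not assume mixing, recurrence, detailed balance, or normalizability of $\pi$.

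The underlying Theorem~\ref{thm:main} contains \eqref{eq:eh} as its two-time case. Ebtekar and Hutter note that a time correction is needed to allow for periodic returns to low entropy. By \eqref{eq:intro}, it is needed only on a small fraction of the times. Under detailed balance, we show that the two-time law needs no time correction at all. Table~\ref{tab:rates} summarizes the resulting growth rates, which are all optimal.

\begin{table}[h]
\caption{Leading-order bounds on $S(X_s)-S(X_t)$ as $T\to\infty$, for a fixed computable system in discrete time, any initial state, and a fixed rational failure probability $\delta\le1/16$. Each unbounded entry in the last two columns is attained by some system (Theorem~\ref{thm:sharp}).\label{tab:rates}}
\begin{tabular}{lccc}
\toprule
Times compared & From \eqref{eq:eh} and union bounds & Optimal & Optimal with detailed balance\\
\midrule
One prescribed pair $s\le t\le T$ & $\log T$ & $\log T$ & $O(1)$\\
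All $s\le t$, uniformly random $t<T$ & $2\log T$ & $O(1)$ & $O(1)$\\
All $s\le t$, prescribed $t\le T$ & $2\log T$ & $\log T$ & $\log\log T$\\
All $s\le t\le T$ & $3\log T$ & $\log T$ & $\log T$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Article outline.} Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:prelim} fixes our notation. Section~\ref{sec:theory} proves the running-maximum law, derives its consequences for whole trajectories, treats detailed balance, and establishes optimality. Section~\ref{sec:applications} translates the results into bounds on heat and work, and Section~\ref{sec:discussion} discusses their limits. The appendices prove two classical maximal inequalities in the form we need, and carry out the passage to continuous time.

\section{Background}
\label{sec:background}

The law \eqref{eq:eh} rests on Levin's \textbf{randomness conservation} \cite{levin,gacsnotes}: one step of a fixed computable measure-preserving random map increases the expectation of $2^{-S}$ by at most a constant factor. Treating $t-s$ steps as a single map makes this factor depend on $K(t-s)$.

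The closest other results concern deterministic dynamics. For computable measure-preserving flows on a continuous phase space, G\'acs \cite{gacs94} shows that the fine-grained algorithmic entropy lies $k$ bits below its initial value for only an $O(2^{-k})$ fraction of a fixed time interval. Epstein \cite[Lemma 4]{epstein} gives another proof. Here the comparison is with the initial time alone, and the constant depends on the interval. In our setting, the same averaging over $t$ saves one $\log T$ from the union bounds in the second and fourth rows of Table~\ref{tab:rates}, leaving $\log T$ and $2\log T$. Bienvenu \emph{et al.}\ \cite{bdhms} show that, for a computable ergodic map on a probability space, the randomness deficiencies along a random orbit are bounded on average. That is an asymptotic statement about equilibrium.

For entropies defined by an ensemble, trajectory-level results come from martingales. These give bounds on extrema and stopping times of the entropy production \cite{neri,manzano}, as well as pathwise forms of entropy dissipation \cite{fontbona,kms}. However, $2^{-S(X_t)}$ is a supermartingale only up to Levin's constant factor, which compounds at each step. The factor cannot in general be removed, since every superharmonic function of a finite irreducible chain is constant.

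We construct a substitute by optimal stopping. At each entropy level, a gambler earns a reward for time spent below that level, and pays a fee for all time spent playing. The states from which this game is profitable are those whose Gittins index \cite{gittins} exceeds the fee. Garsia's proof \cite{garsia} of Hopf's maximal ergodic lemma \cite{hopf} bounds their measure. Converting ergodic inequalities into randomness tests goes back to V'yugin \cite{vyugin}, and restarting at record values is familiar from Lorden's analysis of change detection \cite{lorden}. Our additional observation is that profitable states must themselves have low algorithmic entropy. Hence, a suitably chosen game has value exactly zero at each entropy record, and arbitrarily many restarts cost nothing.

\section{Preliminaries}
\label{sec:prelim}

Logarithms have base $2$, and $\ints^+$ is the set of nonnegative integers. We write $\expect{\cdot}$ for expectation, $1_A$ for the indicator of a set $A$, and $[B]$ for the indicator of a statement $B$.

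\subsection{Stochastic matrices}

The state space $\X$ is a fixed decidable set of binary strings. A stochastic matrix $P$ assigns probability $P(y,x)$ to the transition $x\to y$. Let $\pi:\X\to(0,\infty)$ be a measure, possibly of infinite total mass. We call $P$ \textbf{$\pi$-stochastic} if $\sum_xP(y,x)\pi(x)=\pi(y)$ for all $y$. Its \textbf{dual} $\widetilde P(x,y):=P(y,x)\pi(x)/\pi(y)$ is then stochastic too. \textbf{Detailed balance} means $P=\widetilde P$.

For $g:\X\to[0,\infty]$ and $p\ge1$, put
\[
P^\top g(x):=\sum_yP(y,x)g(y),\qquad \|g\|_p^p:=\sum_x\pi(x)g(x)^p.
\]
If $P$ is $\pi$-stochastic, then $\|P^\top g\|_1=\|g\|_1$, and Jensen's inequality gives $\|P^\top g\|_p\le\|g\|_p$.

\subsection{Markov processes}

Our processes are adapted to a filtration $(\F_t)$, and satisfy
\[
\Pr(X_t=y\mid\F_s)=P_{t-s}(y,X_s)\qquad(s\le t)
\]
for a semigroup $(P_u)$ of $\pi$-stochastic matrices. The distribution of $X_0$ is arbitrary. In continuous time, we require a nonexplosive jump process: $P_u(x,x)\to1$ as $u\to0$, and paths are right-continuous, with finitely many jumps in bounded intervals. A \textbf{stopping time} $\tau$ satisfies $\{\tau\le t\}\in\F_t$ for all $t$. It need not be computable.

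A \textbf{computable system} is such a pair $(\pi,(P_u))$, together with a program that computes $\pi(x)$ and $P_u(y,x)$ to any requested precision. Here, $u$ ranges over nonnegative integers in discrete time, and nonnegative rationals in continuous time.

\subsection{Algorithmic information theory}

Fix a universal prefix machine, and let $K(x)$ be the length of its shortest program for $x$. A computable matrix or measure inside $K(\cdot)$ stands for a program computing it. The symbols $\lplus$, $\gplus$, $\eqplus$ hide additive constants, and $\lmul$ hides a constant factor. Constants may depend on the machine and encodings, and on the computable system when one is fixed. They never depend on states, initial distributions, times, or $\delta$.

A function is \textbf{lower semicomputable} if an algorithm approximates its values from below by increasing sequences of rationals. We use the following standard facts \cite{gacsnotes,lv}. The function $2^{-K}$ is lower semicomputable, and $\sum_x2^{-K(x)}\le1$. Conversely, suppose $\nu\ge0$ satisfies $\sum_x\nu(x)\le1$, and a fixed algorithm lower semicomputes it from data $z$. Then, the \textbf{coding theorem} gives
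\begin{equation}
\label{eq:coding}
K(x)\lplus K(z)+\log\frac1{\nu(x)}.
\end{equation}
Fixed computable maps increase $K$ by at most a constant, and $K(x,y)\lplus K(x)+K(y)$. Finally, for $j\in\ints^+$,
\begin{equation}
\label{eq:maxK}
K(j)\lplus2\log(j+2),\qquad \max_{2^j\le a<2^{j+1}}K(a)\eqplus j+K(j).
\end{equation}
For real $a\ge1$, we abbreviate
\[
\Lambda(a):=\lceil\log a\rceil+K(\lceil\log a\rceil)\lplus\log a+2\log\log(4a).
\]

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Level sets of the entropy}

Instead of applying the dynamics to $2^{-S}$ directly, we apply it to each of the sets
\[
A_n:=\{x\in\X:\ S(x)<n\},\qquad n\in\ints.
\]
They can be enumerated uniformly in $n$, given a program for $\pi$. Summing a geometric series yields
\begin{equation}
\label{eq:levels}
\sum_n2^{-n}\pi(A_n)=\sum_x\pi(x)\sum_{n>S(x)}2^{-n}\le2\sum_x2^{-K(x)}\le2.
\end{equation}
In particular, each $\pi(A_n)$ is finite. Enlarging all of these sets by a common factor increases the entropy by only the logarithm of that factor. The point of the next lemma is that it charges nothing for describing $n$.

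\begin{lemma}
\label{lem:levels}
Suppose that, from data $z$, a fixed algorithm computes $\pi$ and a number $R>0$, and enumerates sets $H_n\subset\X$ uniformly in $n\in\ints$. If $\pi(H_n)\le R\,\pi(A_n)$ for all $n$, then
\[
x\in H_n\implies S(x)\lplus n+\log R+K(z).
\]
\end{lemma}

\begin{proof}
The function
\[
\nu(x):=\frac{\pi(x)}{2R}\sum_n2^{-n}1_{H_n}(x)
\]
is lower semicomputable from $z$, and sums to at most $1$ by \eqref{eq:levels}. On $H_n$, it is at least $2^{-n}\pi(x)/(2R)$. Now apply \eqref{eq:coding}.
\end{proof}

\subsection{The running-maximum second law}

We begin in discrete time, keeping the dependence on the dynamics explicit. A reader who only needs fixed dynamics may take $T=\infty$.

\begin{theorem}
\label{thm:main}
There is a constant $c$, depending only on the universal machine and encodings, with the following property. Let $T\in\{1,2,\ldots,\infty\}$, and let $(X_t)_{0\le t<T}$ be a Markov chain with a $\pi$-stochastic transition matrix $P$. For rational $\delta\in(0,1]$, put
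\[
\kappa:=\min\left\{K(\delta,P,\pi),\ \log T+K(T,\widetilde P)\right\},
\]
where an entry is infinite if it involves an uncomputable object or $T=\infty$. Call $t$ exceptional if $D_t>\kappa+\log(1/\delta)+c$, and let $N_t$ count the exceptional times in $[0,t)$. Then, every stopping time $\tau\le T$ satisfies
\[
\expect{N_\tau}\le\delta\expect\tau.
\]
\end{theorem}

\begin{proof}
We may assume $\kappa<\infty$. For each $n\in\ints$, define
\begin{equation}
\label{eq:value}
V_{n,0}:=0,\qquad V_{n,k+1}:=\max\left\{0,\ 1_{A_n}-\delta+P^\top V_{n,k}\right\},\qquad V_{n,\infty}:=\sup_kV_{n,k}.
\end{equation}
These are the functions of Lemma~\ref{lem:hopf} in Appendix~\ref{sec:maximal}, with reward $r=1_{A_n}$ and fee $\gamma=\delta$. They increase with $k$. Put $L:=\kappa+\log(1/\delta)+c-1$. We claim that, for a large enough $c$,
\begin{equation}
\label{eq:support}
V_{n,T}(x)>0\implies S(x)<n+L.
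\end{equation}

Suppose first that $\kappa=K(\delta,P,\pi)$. By induction in \eqref{eq:value}, the functions $V_{n,k}$ are uniformly lower semicomputable from $z:=(\delta,P,\pi)$. Hence, the sets $H_n:=\{V_{n,\infty}>0\}$ are uniformly enumerable from $z$. Lemma~\ref{lem:hopf}(ii) gives $\pi(H_n)\le\pi(A_n)/\delta$, so Lemma~\ref{lem:levels} implies \eqref{eq:support}.

Otherwise, $T$ is finite and $\kappa=\log T+K(T,\widetilde P)$. The function
\[
\nu(x):=\frac1T\sum_{i<T}\sum_y\widetilde P^{\,i}(x,y)\,2^{-K(y)}
=\frac{\pi(x)}T\sum_{i<T}\left((P^\top)^i2^{-S}\right)(x)
\]
is lower semicomputable from $(T,\widetilde P)$, and sums to at most $1$. Since $2^{-S}\ge2^{-n}1_{A_n}$, Lemma~\ref{lem:hopf}(iii) shows that $V_{n,T}(x)>0$ implies $\nu(x)\ge2^{-n}\delta\pi(x)/T$. Now \eqref{eq:coding} implies \eqref{eq:support}.

Next, let the level follow the running maximum:
\[
n_t:=\lfloor M_t-L\rfloor,\qquad Z_t:=V_{n_t,\,T-t}(X_t),
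\]
with $\infty-t=\infty$, and $Z_T:=0$ if $T$ is finite. We make two observations.
\begin{enumerate}
\item If $t$ is exceptional, then $S(X_t)<M_t-L-1<n_t$, so $X_t\in A_{n_t}$.
\item If $S(X_t)=M_t$, then $S(X_t)\ge n_t+L$, so $Z_t=0$ by \eqref{eq:support}.
\end{enumerate}
In particular, $Z_0=0$. At each step, either the maximum is unchanged and $n_{t+1}=n_t$, or a record is set and $Z_{t+1}=0$. In both cases, $Z_{t+1}\le V_{n_t,\,T-t-1}(X_{t+1})$, where the right-hand side is read as zero if $t+1=T$. By the Markov property and Lemma~\ref{lem:hopf}(i),
\begin{equation}
\label{eq:onestep}
[t\text{ is exceptional}]+\expect{Z_{t+1}\mid\F_t}
\le\left(1_{A_{n_t}}+P^\top V_{n_t,\,T-t-1}\right)(X_t)
\le Z_t+\delta.
\end{equation}
By induction, $\expect{Z_t}\le\delta t<\infty$. Multiply \eqref{eq:onestep} by the $\F_t$-measurable indicator $[t<\tau]$, take expectations, and sum over $t<k$, for any finite $k\le T$. The sum telescopes to
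\[
\expect{N_{\min(\tau,k)}}+\expect{Z_{\min(\tau,k)}}\le\delta\expect{\min(\tau,k)}.
\]
Drop the nonnegative second term, and let $k$ increase to $T$.
\end{proof}

Any pair of random variables is a Markov chain with $T=2$. Taking $\tau=2$, the theorem says that
\[
S(X_0)-S(X_1)\lplus K(\widetilde P)+\log\frac1\delta
\]
with probability at least $1-2\delta$. When $P$ is the transition matrix for a duration $t-s$, this recovers \eqref{eq:eh} under its original hypotheses, after rescaling $\delta$. At the other extreme, $T=\infty$ gives our main result.

\begin{corollary}[Running-maximum second law]
\label{cor:main}
Fix a computable system, in discrete or continuous time. There is a constant $c$ such that the following holds for every initial distribution and rational $\delta\in(0,1]$. Call $t$ \textbf{$\delta$-exceptional} if
\[
S(X_s)-S(X_t)>K(\delta)+\log\frac1\delta+c\qquad\text{for some }s\le t.
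\]
Let $N_t$ be the number of $\delta$-exceptional times in $[0,t)$, or their Lebesgue measure in continuous time. Then, for every stopping time $\tau$,
\[
\expect{N_\tau}\le\delta\expect\tau.
\]
\end{corollary}

\begin{proof}
In discrete time, apply Theorem~\ref{thm:main} with $T=\infty$, noting that $K(\delta,P_1,\pi)\lplus K(\delta)$. For later use, we record that summing \eqref{eq:onestep} gives an adapted process $Z\ge0$ with $Z_0=0$ and
\begin{equation}
\label{eq:super}
\expect{Z_t+N_t-N_s\mid\F_s}\le Z_s+\delta(t-s)\qquad(s\le t).
\end{equation}
In continuous time, Appendix~\ref{sec:continuous} constructs such a process, satisfying \eqref{eq:super} at all dyadic rational times. Thus, $Z_t+N_t-\delta t$ is a supermartingale along the multiples of any $h=2^{-i}$. Round $\tau$ up to a multiple of $h$, and stop as in the preceding proof. Since $N$ is non-decreasing, this yields $\expect{N_\tau}\le\delta(\expect\tau+h)$. Now let $h\to0$.
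\end{proof}

For example, draw $t$ uniformly from the times in $[0,T)$, independently of the process. Taking $\tau=T$ and $\delta=2^{-j}$ gives $D_t\lplus j+K(j)$, with probability at least $1-2^{-j}$. Summing over $j$, the mean drawdown $\expect{D_t}$ is bounded by a constant that is independent of $T$.

\subsection{Whole trajectories}

If $\delta$ is much smaller than $1/\expect\tau$, it is unlikely that any exceptional time occurs. This bounds all pairs of times at once.

\begin{corollary}
\label{cor:allpairs}
Fix a computable system, and let $\tau$ be a stopping time with finite mean. In discrete time, put $\Theta:=\expect\tau+1$. In continuous time, assume that the total jump rate out of each state is at most $\lambda>0$, and put $\Theta:=\lambda\expect\tau+1$. For $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
S(X_s)-S(X_t)\lplus\Lambda(\Theta/\delta)\qquad\text{simultaneously for all }s\le t\le\tau.
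\]
Moreover, $\expect{\max_{t\le\tau}D_t}\lplus\Lambda(\Theta)$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:main} with parameter $2^{-j}$, and let $\sigma$ be the first exceptional time. In discrete time, $[\sigma\le\tau]\le N_{\tau+1}$, so $\Pr(\sigma\le\tau)\le2^{-j}\Theta$.

In continuous time, use the strong Markov property at $\sigma$. With conditional probability at least $1/e$, no jump occurs during the next $1/\lambda$ units of time, all of which are then exceptional. Hence,
\[
\frac{\Pr(\sigma\le\tau)}{e\lambda}\le\expect{N_{\tau+1/\lambda}}\le\frac{2^{-j}\Theta}\lambda.
\]
In both cases, $j:=\lceil\log(\Theta/\delta)\rceil+2$ proves the first claim. For the second, take $\delta=2^{-i}$, use $\Lambda(2^i\Theta)\lplus\Lambda(\Theta)+2i$, and sum the resulting tail bounds over $i\in\ints^+$.
\end{proof}

There is also a version without expectations, for one infinite trajectory. The \textbf{upper logarithmic density} of a set $B$ of times is
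\[
\limsup_{T\to\infty}\frac1{\ln T}\sum_{1\le t<T}\frac{1_B(t)}t,
\]
with an integral in place of the sum in continuous time. Theorem~\ref{thm:sharp}(d) will show that ordinary density cannot be used here.

\begin{theorem}
\label{thm:density}
Fix a computable system. There is a constant $c$ such that, for every initial distribution, the following holds almost surely. For every rational $\delta\in(0,1]$, the set of times with $D_t>K(\delta)+\log(1/\delta)+c$ has upper logarithmic density at most $\delta$.
\end{theorem}

\begin{proof}
By countability, we may fix $\delta$. Put $\epsilon:=\delta/5$. Since $K(\epsilon)\eqplus K(\delta)$, it suffices to bound the density of the $\epsilon$-exceptional times. With $N$ and $Z$ as in \eqref{eq:super} for the parameter $\epsilon$, let
\[
y_i:=2^{-i}(N_{2^{i+1}}-N_{2^i})\in[0,1],\qquad z_i:=2^{-i}Z_{2^i},\qquad\mathcal G_i:=\F_{2^i}.
\]
Then, $\expect{z_i}\le\epsilon$ and $\expect{y_i+2z_{i+1}\mid\mathcal G_i}\le z_i+\epsilon$.

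To obtain second moments, let $u_i:=\phi(z_i)$, where $\phi(z):=\min(z,\sqrt z)$. This function is increasing, concave, and $1$-Lipschitz, and satisfies
\[
\phi(z/2)\le\phi(z)/\sqrt2,\qquad\min(z,1)\le\phi(z),\qquad\phi(z)^2\le z.
\]
Using Jensen's inequality for the first bound, and $y_i\le1$ for the second,
\[
\expect{u_{i+1}\mid\mathcal G_i}\le\phi\left(\frac{z_i+\epsilon}2\right)\le\frac{u_i}{\sqrt2}+\frac\epsilon2,
\qquad
\expect{y_i\mid\mathcal G_i}\le\min(1,z_i+\epsilon)\le u_i+\epsilon.
\]
Since $1+2\sqrt2<4$, the variables $w_i:=y_i+4u_{i+1}$ satisfy $\expect{w_i\mid\mathcal G_i}\le4u_i+3\epsilon$.

Each $w_i$ is $\mathcal G_{i+1}$-measurable, and their second moments are uniformly bounded. By the strong law for martingale differences, $\sum_{i<m}(w_i-\expect{w_i\mid\mathcal G_i})=o(m)$ almost surely. The terms $u_i$ telescope, leaving
\[
\sum_{i<m}y_i\le4u_0+3\epsilon m+o(m).
\]
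The exceptional times in $[2^i,2^{i+1})$ contribute at most $y_i$ to the sum or integral of $1/t$. Their upper logarithmic density is therefore at most $3\epsilon/\ln2<\delta$.
\end{proof}

\subsection{Detailed balance}

A clock can arrange for a prescribed time to be exceptional. Under detailed balance, this ability is severely limited. The reason is the maximal inequality of Stein and Rota \cite{stein,rota}, which lets us apply Lemma~\ref{lem:levels} without averaging over time.

\begin{theorem}
\label{thm:balance}
Fix a computable system whose transition matrices satisfy detailed balance. Let $\delta\in(0,1]$ be rational.
\begin{enumerate}
\item[(a)] Let $s\le t$ be any times, not necessarily rational in the continuous case. Conditional on $\F_s$, with probability at least $1-\delta$,
\[
S(X_s)-S(X_t)\lplus K(\delta)+\log\frac1\delta+\log\log\frac4\delta.
\]
\item[(b)] In discrete time, let $t\ge1$ and $\ell:=\log\left(4\log(2t)/\delta\right)$. With probability at least $1-\delta$,
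\[
D_t\lplus\ell+8\log\ell.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $H_n$ be the set of $x$ such that $P_u^\top1_{A_n}(x)>\delta$ for some duration $u$. In continuous time, \eqref{eq:continuity} allows us to restrict $u$ to dyadic rationals. Hence, the sets $H_n$ are uniformly enumerable from $\delta$.

Put $b:=\log(2/\delta)\ge1$ and $p:=1+1/b$. Apply Lemma~\ref{lem:rota} to $P_1$ in discrete time, or to $P_{2^{-i}}$ with $i\to\infty$ in continuous time. By Markov's inequality,
\[
\pi(H_n)\le2\left(\frac{b+1}\delta\right)^{1+1/b}\pi(A_n)\le\frac{8(b+1)}\delta\,\pi(A_n),
\]
where we used $(b+1)^{1/b}\le2$ and $\delta^{-1/b}\le2$. Lemma~\ref{lem:levels} now gives $S<n+L$ on $H_n$, with
\[
L\eqplus K(\delta)+\log\frac1\delta+\log\log\frac4\delta.
\]
Given $X_s=x$, take $n:=\lfloor S(x)-L\rfloor$, so that $x\notin H_n$. With conditional probability at least $1-\delta$, we then have $S(X_t)\ge n>S(x)-L-1$.

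(b) Let $1/2\le\theta<1$. Suppose a random variable $Y$ satisfies $Y\lplus j+3\log(j+2)$ with probability at least $1-2^{-j}$, for each $j\in\ints^+$. Then,
\begin{equation}
\label{eq:moment}
\expect{2^{\theta Y}}\lmul\sum_{j\ge0}(j+3)^3\,2^{-(1-\theta)j}\lmul(1-\theta)^{-4}.
\end{equation}
By \eqref{eq:maxK} and part (a), this applies to $S(X_r)-S(X_t)$, conditional on $\F_r$, for any $r\le t$. By Corollary~\ref{cor:main}, it also applies to the drawdown at a uniformly random time.

Partition the times before $t$ into the blocks $B_m:=\{s\ge0:\ 2^m\le t-s<2^{m+1}\}$, for $0\le m\le\log t$. Fix $m$, let $a:=\min B_m$, and put $Y_r:=\max_{a\le s\le r}S(X_s)-S(X_r)$. This is the drawdown of the chain restarted at time $a$. Since $t-a+1\le2^{m+1}$, \eqref{eq:moment} gives
\[
\sum_{r=a}^t\expect{2^{\theta Y_r}}\lmul2^m(1-\theta)^{-4}.
\]
For each of the $2^m$ times $r$ with $t-2^m<r\le t$,
\[
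\Delta_m:=\max_{s\in B_m}S(X_s)-S(X_t)\le Y_r+S(X_r)-S(X_t).
\]
Conditioning on $\F_r$ yields $\expect{2^{\theta\Delta_m}}\lmul(1-\theta)^{-4}\expect{2^{\theta Y_r}}$. Averaging over these $r$ yields $\expect{2^{\theta\Delta_m}}\lmul(1-\theta)^{-8}$. There are at most $\log(2t)$ blocks, so
\[
\expect{2^{\theta D_t}}\le1+\sum_m\expect{2^{\theta\Delta_m}}\lmul(1-\theta)^{-8}\log(2t).
\]
As $\ell\ge2$, we may take $\theta:=1-1/\ell$. Markov's inequality gives $\theta D_t\lplus\ell+8\log\ell$, with probability at least $1-\delta$. Since $1/\theta\le1+2/\ell$, dividing by $\theta$ changes this bound by only an additive constant.
\end{proof}

\subsection{Optimality}

Four examples supply the matching lower bounds. In each, the initial state may depend on the stated parameters, but the system does not.

\begin{theorem}
\label{thm:sharp}
Each of the following holds for some computable system in discrete time, with suitable initial states.
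\begin{enumerate}
\item[(a)] The dynamics are deterministic, and for each $j\ge2$, there is a time $t<2^{j-1}$ with $S(X_0)-S(X_t)\gplus j+K(j)$.
\item[(b)] Detailed balance holds, and for each $T\ge1$ and $\delta\in(0,1/4]$, we have $\max_{t\le T}D_t\gplus\log(T/\delta)$ with probability greater than $\delta$.
\item[(c)] Detailed balance holds, and for each $T\ge1$ and rational $\delta\in(0,1/16]$, we have $D_T\gplus\log(\log(2T)/\delta)$ with probability greater than $\delta$.
\item[(d)] Almost surely, for every $k$, we have $\limsup_{T\to\infty}\frac1T\sum_{t<T}[D_t>k]=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take the clock $x\mapsto x+1$ on $\ints$, with $\pi\equiv1$. By \eqref{eq:maxK}, some $t\in[2^{j-2},2^{j-1})$ has $K(t)\gplus j+K(j)$. Start at $-t$, so that $X_t=0$.

(b) On the positive integers, with $\pi\equiv1$, redraw the state uniformly from its block $[2^m,2^{m+1})$ at each step. Choose $m$ with $2\delta\le T2^{-m}<4\delta$, and start at a state of maximum complexity in this block. The chain visits $2^m$ within $T$ steps with probability at least $1-e^{-2\delta}>\delta$. Since $K(2^m)\eqplus K(m)$, \eqref{eq:maxK} shows that the entropy has then fallen by $m-O(1)$, and $m\eqplus\log(T/\delta)$.

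(c) Let $h_T:=\sum_{i=1}^T1/i$. The system is a disjoint union of components, one for each $T\ge1$ and rational $\epsilon\in(0,1/h_T]$. A component has sites $0,\ldots,T$, and a trap $i'$ for each site $i<T$. Put $q_i:=1/(4(T-i))$.

From site $i<T$, the chain enters $i'$ with probability $\epsilon q_i$, moves left with probability $1/(4T)$ if $i>0$, and otherwise moves right. From site $T$, it moves left. From $i'$, it returns to $i$ with probability $q_i$, and otherwise stays. Apart from loops, the transition graph is a tree whose edges can be crossed both ways. Hence, detailed balance determines a computable $\pi$ with $\pi(0)=1$, and $\pi(i')=\epsilon\pi(i)$. A site and its trap are computable from each other, so $S(i)-S(i')\eqplus\log(1/\epsilon)$.

Start at site $0$, and fix $i<T$. The first $i$ moves all go right with probability at least $1-\epsilon h_T/4-1/4\ge1/2$. The chain then enters $i'$ with probability $\epsilon q_i$, and stays there until time $T$ with probability at least $1-(T-i)q_i=3/4$. These events are disjoint for different $i$. Thus, $D_T\gplus\log(1/\epsilon)$ with probability at least $3\epsilon h_T/32$. Take $\epsilon:=16\delta/h_T$, and note that $h_T$ is within a constant factor of $\log(2T)$.

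(d) The states are pairs $(a,w)$ of integers with $w\ge1$, and $\pi(a,w):=2^{-w}$. Each step increments $a$. If the new value of $a$ is a power of two, then $w$ is redrawn from the distribution $2^{-w}$; otherwise, $w$ is unchanged. Start at $(0,1)$, and let $w_i$ be the value held during $[2^i,2^{i+1})$. These values are independent and identically distributed.

Fix positive integers $b$ and $w$. Almost surely, infinitely many $i$ satisfy $w_i=1$ and $w_{i+1}=\cdots=w_{i+b}=w$. For such $i$, and $2^{i+1}\le t<2^{i+b+1}$, \eqref{eq:maxK} gives
\[
M_t\gplus i+K(i),\qquad S(X_t)\lplus i+K(i)+2b+K(w)-w.
\]
Choosing $w$ large enough in terms of $b$ and $k$ makes $D_t>k$ at all of these times. They form a fraction $1-2^{-b}$ of $[0,2^{i+b+1})$, and $b$ is arbitrary.
\end{proof}

Part (a) shows that Corollary~\ref{cor:main} is sharp to within a constant. Indeed, let $\delta<1/2$ and $j:=\lceil\log(1/\delta)\rceil$. The corollary, applied with $2^{-j}\le\delta$, provides the threshold $\Lambda(1/\delta)+O(1)$. For the clock, take $\tau:=t+1\le2^{j-1}<1/\delta$. A single exceptional time then violates $\expect{N_\tau}\le\delta\expect\tau$, so every valid threshold is at least $\Lambda(1/\delta)-O(1)$.

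\section{Applications}
\label{sec:applications}

\subsection{Landauer's principle}

Consider the single-reservoir model of \cite{eh}, at inverse temperature $\beta>0$. The system has energy $E(x)$, the reservoir stores work $E_{\mathrm{work}}(x)$, and
\[
\pi(x)=\exp\left(-\beta\left(E(x)+E_{\mathrm{work}}(x)\right)\right).
\]
Assume that this measure and the dynamics form a computable system. The heat $Q_{s,t}$ released during $[s,t]$ is the decrease in $E+E_{\mathrm{work}}$, so
\[
S(X_t)-S(X_s)=K(X_t)-K(X_s)+\frac{\beta Q_{s,t}}{\ln2}.
\]
At every time $t$ that is not $\delta$-exceptional, we obtain
\[
\frac{\beta Q_{s,t}}{\ln2}\gplus K(X_s)-K(X_t)-K(\delta)-\log\frac1\delta\qquad\text{for all }s\le t.
\]
Thus, Landauer's bound \cite{landauer} holds on every interval ending at $t$, even one whose beginning is chosen with hindsight. For $\delta=2^{-1000}$, the tolerance is about a kilobit, or $10^{-20}\,\mathrm{J/K}$, plus the fixed constant of the system. It stays the same however long the device runs.

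\subsection{A gambling demon}

A gambling demon \cite{manzano} leaves the dynamics alone, and tries to profit by stopping at a favorable moment. Let us allow it to see the whole past, and to evaluate the uncomputable function $K$. The law \eqref{eq:eh} does not apply at the random time that it selects.

In the same model, the algorithmic free energy is $F(x):=E(x)-\beta^{-1}K(x)\ln2$. The work $W_{s,t}$ done on the system is the decrease in $E_{\mathrm{work}}$. Hence,
\[
F(X_t)-F(X_s)-W_{s,t}=\frac{\ln2}\beta\left(S(X_s)-S(X_t)\right).
\]
Under the hypotheses of Corollary~\ref{cor:allpairs}, with $\Theta$ measuring the demon's mean waiting time,
\[
\frac\beta{\ln2}\expect{\max_{s\le t\le\tau}\left(F(X_t)-F(X_s)-W_{s,t}\right)}\lplus\Lambda(\Theta).
\]
To gain $k\ge1$ bits of free energy on average, beyond the work supplied, the demon therefore needs $\Theta$ to be at least a constant times $2^k/k^2$. This holds from every initial state.

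\section{Discussion}
\label{sec:discussion}

For a computable measure-preserving Markov process, we showed that the algorithmic entropy stays close to its highest earlier value for most of the time, with a tolerance that is independent of the horizon. Poincar\'e recurrence is consistent with this, because deep dips occupy an exponentially small expected share of the time.

Like Ebtekar and Hutter, we take a Markovian coarse-graining as given. Our horizon-free bounds also use the computability of both $P$ and $\pi$. This is their standing physical assumption, although their two-time statement formally needs only a computable dual. Under detailed balance, we determined the leading dependence on time, but we do not claim that the lower-order terms in Theorem~\ref{thm:balance} are optimal.

The companion law of information non-increase \cite{levin,eh} has no such horizon-free form. Two non-interacting clocks started at zero have mutual information $2K(t)-K(t,t)\eqplus K(t)$, which tends to infinity. For entropy, it would be interesting to find running-maximum laws for approximately Markovian coarse-grainings, and for quantum systems.

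\appendix

\section{Two maximal inequalities}
\label{sec:maximal}

Both lemmas are classical. We include proofs because $\pi$ may have infinite mass. The first is a form of Hopf's lemma \cite{hopf}, proved by Garsia's argument \cite{garsia}.

\begin{lemma}
\label{lem:hopf}
Let $P$ be $\pi$-stochastic, let $r\ge0$ satisfy $\|r\|_1<\infty$, and let $\gamma>0$. Define $V_0:=0$ and $V_{k+1}:=\max\{0,\,r-\gamma+P^\top V_k\}$. Then, $V_k$ increases to a limit $V_\infty:\X\to[0,\infty]$, and:
\begin{enumerate}
\item[(i)] $r+P^\top V_{k-1}\le V_k+\gamma$ for $1\le k\le\infty$. Moreover, $V_\infty$ is the least $V\ge0$ satisfying $r+P^\top V\le V+\gamma$.
\item[(ii)] $\gamma\,\pi(\{V_\infty>0\})\le\|r\|_1$.
\item[(iii)] If $k<\infty$ and $V_k(x)>0$, then $\sum_{i<k}(P^\top)^ir(x)>\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursion is monotone and $V_1\ge V_0$, so the sequence increases. The inequality in (i) holds by definition for finite $k$, and by monotone convergence for $k=\infty$. Any other solution $V$ dominates every $V_k$, by induction.

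Induction also gives $V_k\le\sum_{i<k}(P^\top)^ir$, so $\|V_k\|_1<\infty$ for finite $k$. On the set $\{V_k>0\}$,
\[
V_k+\gamma=r+P^\top V_{k-1}\le\sum_{i<k}(P^\top)^ir,
\]
which proves (iii). Summing the equality over this set, with weights $\pi$, yields
\[
\|V_k\|_1+\gamma\,\pi(\{V_k>0\})\le\|r\|_1+\|V_{k-1}\|_1\le\|r\|_1+\|V_k\|_1.
\]
Cancel $\|V_k\|_1$ and let $k\to\infty$ to obtain (ii).
\end{proof}

The second is the inequality of Stein and Rota \cite{stein,rota}, with Rota's proof.

\begin{lemma}
\label{lem:rota}
Let $P$ satisfy detailed balance with respect to $\pi$. For $p>1$ and $g\ge0$ with $\|g\|_p<\infty$,
\[
\Big\|\sup_{i\ge0}(P^\top)^ig\Big\|_p^p\le2\left(\frac p{p-1}\right)^p\|g\|_p^p.
\]
\end{lemma}

\begin{proof}
Give each path $(y_0,\ldots,y_k)$ the weight $\pi(y_0)\prod_{i=1}^kP(y_i,y_{i-1})$. By detailed balance, reversal preserves weights. Each coordinate has marginal $\pi$, and conditioning on its value gives a probability measure.

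Conditional on $y_k$, the sequence $(P^\top)^ig(y_i)$, read from $i=k$ down to $i=0$, is a nonnegative martingale. Let $G$ be its maximum. Doob's $L^p$ inequality, summed over $y_k$ with weights $\pi$, bounds the integral of $G^p$ by $(p/(p-1))^p\|g\|_p^p$. On the other hand, for $i\le k$,
\[
(P^\top)^{2i}g(y_0)=\expect{(P^\top)^ig(y_i)\mid y_0}\le\expect{G\mid y_0}.
\]
By Jensen's inequality, the same bound holds for $\|\max_{i\le k}(P^\top)^{2i}g\|_p^p$. Let $k\to\infty$. Replacing $g$ by $P^\top g$ handles the odd powers, and adding the two bounds completes the proof.
\end{proof}

\section{Continuous time}
\label{sec:continuous}

Fix a computable system in continuous time, and a rational $\delta\in(0,1]$. We prove \eqref{eq:super} for dyadic $s\le t$, without assuming a uniform bound on the jump rates. Throughout, $h$ ranges over $\{2^{-i}:i\in\ints^+\}$.

\emph{Computing time integrals.} Fix $x$, and let $p(v):=P_v(x,x)$. For $0\le g\le1$, the semigroup property gives
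\begin{equation}
\label{eq:continuity}
\left|P_{u+v}^\top g(x)-P_u^\top g(x)\right|\le1-p(v).
\end{equation}
Thus, $P_u^\top g(x)$ is uniformly continuous in $u$.

To make the modulus computable, we use an estimate of the kind studied by Blackwell and Freedman \cite{bf}. Search for a rational $\eta>0$ such that $\rho:=1-p(\eta)$ is as small as desired, and less than $1/4$. For $0\le v\le\eta$, put $a:=p(v)$ and $b:=p(\eta-v)$. Conditioning on the state at time $v$ gives $p(\eta)\le ab+1-a$, that is, $a(1-b)\le\rho$. Symmetrically, $b(1-a)\le\rho$. Therefore,
\[
a(1-a)=(1-a)\cdot a(1-b)+a\cdot b(1-a)\le\rho.
\]
The continuous function $p$ starts at $1$ and cannot equal $1/2$ on $[0,\eta]$. It follows that $1-p(v)\le2\rho$ there.

Consequently, Riemann sums compute $\int_0^hP_u(y,x)\,du$ to any precision. The rewards
\[
r_{n,h}:=\int_0^hP_u^\top1_{A_n}\,du
\]
are then uniformly lower semicomputable, and $\|r_{n,h}\|_1=h\,\pi(A_n)$.

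\emph{Refining the time step.} Apply Lemma~\ref{lem:hopf} to $P_h$, with reward $r_{n,h}$ and fee $\delta h$. It provides the least nonnegative solution $V_n^h$ of
\begin{equation}
\label{eq:majorant}
r_{n,h}+P_h^\top V\le V+\delta h.
\end{equation}
This solution is uniformly lower semicomputable from $\delta$, and $\pi(\{V_n^h>0\})\le\pi(A_n)/\delta$. Since
\[
r_{n,h}+P_h^\top V=r_{n,h/2}+P_{h/2}^\top\left(r_{n,h/2}+P_{h/2}^\top V\right),
\]
every solution for $h/2$ is a solution for $h$. Hence, $V_n^h\le V_n^{h/2}$, and by monotone convergence, $V_n:=\sup_hV_n^h$ solves \eqref{eq:majorant} for every $h$.

The sets $\{V_n>0\}$ are increasing unions of the sets $\{V_n^h>0\}$. They are therefore uniformly enumerable from $\delta$, with measure at most $\pi(A_n)/\delta$. By Lemma~\ref{lem:levels}, for a large enough constant $c$,
\[
V_n(x)>0\implies S(x)<n+L,\qquad L:=K(\delta)+\log\frac1\delta+c-1.
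\]

\emph{Following the maximum.} Put $n_u:=\lfloor M_u-L\rfloor$ and $Z_u:=V_{n_u}(X_u)$, so that $Z_0=0$. Define $n_u^h$ and $Z_u^h$ in the same way, but with the maximum taken only over multiples of $h$ in $[0,u]$.

Let $v$ be a multiple of $h$. Then, $n_u^h=n_v^h$ for $v\le u<v+h$. As in Theorem~\ref{thm:main}, $Z_{v+h}^h$ vanishes if this restricted maximum increases, and otherwise equals $V_{n_v^h}(X_{v+h})$. Apply \eqref{eq:majorant} at each step. For dyadic $s\le t$ and all small enough $h$, we obtain
\[
\expect{Z_t^h+\int_s^t[S(X_u)<n_u^h]\,du\ \Big|\ \F_s}\le Z_s^h+\delta(t-s).
\]

Each path has finitely many holding intervals that begin in $[0,t]$, and each has positive length. Hence, as $h\to0$, we eventually have $n_u^h=n_u$, whenever $u$ is dyadic or is not a jump time. In particular, $Z_s^h=Z_s$ and $Z_t^h=Z_t$ eventually. The conditional Fatou lemma gives
\[
\expect{Z_t+\int_s^t[S(X_u)<n_u]\,du\ \Big|\ \F_s}\le Z_s+\delta(t-s).
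\]
Every $\delta$-exceptional time $u$ satisfies $S(X_u)<M_u-L-1<n_u$, so \eqref{eq:super} follows.

\end{document}
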